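# Optimal triangular smoothers for two-level methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric positive definite system and a given smoother, the best prolongation of a two-level method is known. We ask for the best smoother of Gauss–Seidel type, allowing any block lower triangular smoother that converges in the energy norm on the smoothing space. We prove an identity for the infimum of the convergence factor, with or without overlap of the hierarchical spaces, and construct smoothers that approach it. Optimizing the prolongation as well leads to a width problem, which is explicit without overlap and NP-hard for an overlap of dimension one. For the lexicographically ordered five-point Laplacian with $n$ unknowns, $n_{\rm c}$ coarse unknowns, and point or line blocks, the jointly optimal factor is $1-(1+o(1))\sqrt{2\pi^3n_{\rm c}/(n\ln 2)}$ as $n_{\rm c}\to\infty$ and $n_{\rm c}/n\to0$. For point blocks, no reordering of the unknowns improves this order.

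## 1. Introduction

A two-level method has two components, a smoother and a coarse space. Knowing the best performance that each can deliver tells us how much remains to be gained by tuning it. This is well understood for the coarse space, and much less so for the smoother.

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite (SPD), and consider $A\mathbf u=\mathbf f$. We use the framework of [5, 16]. The matrices $S\in\mathbb R^{n\times n_{\rm s}}$ and $P\in\mathbb R^{n\times n_{\rm c}}$, with $1\le n_{\rm c}<n$, have full column rank and satisfy $\operatorname{rank}(S\ \,P)=n$. Their ranges, the *hierarchical spaces*, intersect in dimension
$$d:=n_{\rm s}+n_{\rm c}-n.$$
Put $A_{\rm s}=S^TAS$ and $A_{\rm c}=P^TAP$. The smoother $M_{\rm s}$ is required to satisfy
$$M_{\rm s}+M_{\rm s}^T-A_{\rm s}\ \text{ is positive definite},\tag{1.1}$$
which is equivalent to $\|I-M_{\rm s}^{-1}A_{\rm s}\|_{A_{\rm s}}<1$.

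**Algorithm 1** (two-level method).

1. $\mathbf u^{(1)}\gets\mathbf u^{(0)}+SM_{\rm s}^{-1}S^T(\mathbf f-A\mathbf u^{(0)})$
2. $\mathbf u^{(2)}\gets\mathbf u^{(1)}+PA_{\rm c}^{-1}P^T(\mathbf f-A\mathbf u^{(1)})$
3. $\mathbf u_{\rm TL}\gets\mathbf u^{(2)}+SM_{\rm s}^{-T}S^T(\mathbf f-A\mathbf u^{(2)})$

Let $E_{\rm TL}$ be its error propagation matrix. Identities for the convergence factor $\|E_{\rm TL}\|_A$ were given by Falgout, Vassilevski and Zikatanov [5] and by X. Xu [16]. For a fixed smoother, an optimal $P$ was found in [3, 15] when $S=I$, and in [16] for general $S$; see [10] for nonsymmetric problems. Smoothers have been optimized within polynomial families [8], over small stencils [7], and with respect to the Frobenius norm [12]. J. Xu and Zikatanov [15] mention the simultaneous optimization of smoother and coarse space but do not pursue it.

Without a restriction, the best smoother is the exact solve $M_{\rm s}=A_{\rm s}$. The standard example in [16] is instead the lower triangular part of $A_{\rm s}$. Triangularity says that the unknowns are updated in a single sweep, each update using only residuals that have already been visited. We therefore ask: *how small can $\|E_{\rm TL}\|_A$ be if $M_{\rm s}$ is any lower triangular, or block lower triangular, matrix satisfying (1.1)?* This class contains Gauss–Seidel, successive over-relaxation (SOR) with a separate weight in $(0,2)$ for each unknown, and their convergent variants with arbitrary triangular fill-in. We are not aware of earlier work on the question.

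The answer is the identity (3.3). For $d=0$ it says that the optimal factor is the largest of the squared Cauchy–Bunyakowski–Schwarz (C.B.S.) constants obtained by cutting the sweep in two. We give three applications.

- We characterize the joint optimum over $M_{\rm s}$ and $P$ by a formula of Courant–Fischer type.
- We show that computing the joint optimum is NP-hard for $d=1$, and we approximate it by a semidefinite program.
- For the five-point Laplacian in lexicographic order, we find the joint optimum asymptotically, including the constant, as $n_{\rm c}\to\infty$ and $n_{\rm c}/n\to0$. In this regime, SOR with a spectral coarse space attains the best value of $1-\|E_{\rm TL}\|_A$ up to a factor $3.8$. We also prove a bound of the same order for point sweeps in every ordering.

Like optimal prolongations, the smoothers constructed here are generally dense. They serve as benchmarks, since the lower bounds apply to every sparse smoother in the class.

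Section 2 collects the known results that we need. Section 3 contains the identity, its applications, and a discussion of multiple sweeps. Section 4 concludes.

## 2. Preliminaries

We use the following notation.

- $X\succeq Y$ and $X\succ Y$ mean that $X-Y$ is positive semidefinite and positive definite, respectively.
- $\mathcal R(\cdot)$ is the range, $\mathcal N(\cdot)$ the null space, and $\lambda_i(\cdot)$ the $i$th smallest eigenvalue.
- $\|\cdot\|_A$ is the energy norm of a vector or the associated operator norm.
- $\Pi_A=PA_{\rm c}^{-1}P^TA$ and $\widetilde M_{\rm s}=M_{\rm s}^T(M_{\rm s}+M_{\rm s}^T-A_{\rm s})^{-1}M_{\rm s}$.

### 2.1. The existing convergence identities

The error propagation matrix is
$$E_{\rm TL}=(I-SM_{\rm s}^{-T}S^TA)(I-\Pi_A)(I-SM_{\rm s}^{-1}S^TA).$$
In the next theorem, (2.1) is [5, Theorem 4.1], in the form given in [16]. The other two statements are [16, Theorems 3.1 and 3.8].

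**Theorem 2.1.** *Under the assumptions of Section 1, $\|E_{\rm TL}\|_A=1-1/K_{\rm TL}$, where*
$$K_{\rm TL}=\sup_{0\ne\mathbf v\in\mathcal R(I-\Pi_A)}\ \inf_{\mathbf v_{\rm s}:\,(I-\Pi_A)S\mathbf v_{\rm s}=\mathbf v}\frac{\mathbf v_{\rm s}^T\widetilde M_{\rm s}\mathbf v_{\rm s}}{\mathbf v^TA\mathbf v}.\tag{2.1}$$
*Moreover,*
$$\|E_{\rm TL}\|_A=1-\lambda_{d+1}\big(\widetilde M_{\rm s}^{-1}S^TA(I-\Pi_A)S\big).\tag{2.2}$$
*For fixed $S$, $M_{\rm s}$ and $n_{\rm c}$,*
$$\min_P\|E_{\rm TL}\|_A=1-\lambda_{d+1}\big(\widetilde M_{\rm s}^{-1}A_{\rm s}\big).\tag{2.3}$$

### 2.2. Triangular smoothers

Fix integers $0=i_0<i_1<\dots<i_J=n_{\rm s}$, which divide the unknowns of the smoother into $J$ consecutive blocks. We speak of *point blocks* if $J=n_{\rm s}$. Define
$$\mathcal M:=\{M_{\rm s}:\ M_{\rm s}\text{ is block lower triangular and satisfies (1.1)}\},\qquad T_k:=\begin{pmatrix}I_{i_k}&0\\0&0\end{pmatrix}\in\mathbb R^{n_{\rm s}\times n_{\rm s}}.$$
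We write $X_{[k]}$ for the leading principal submatrix of $X$ of order $i_k$. Let $A_k:=(A_{\rm s})_{[k]}$, and let $C_k$ consist of the last $i_k-i_{k-1}$ columns of $I_{i_k}$.

It is convenient to work with inverses of smoothers. Set
$$F(L):=L+L^T-LA_{\rm s}L^T,$$
so that $\widetilde M_{\rm s}^{-1}=F(M_{\rm s}^{-1})$. If $F(L)\succ0$, then $L$ is nonsingular, because $L^T\mathbf y=0$ implies $\mathbf y^TF(L)\mathbf y=0$. In that case $M_{\rm s}=L^{-1}$ satisfies
$$M_{\rm s}+M_{\rm s}^T-A_{\rm s}=M_{\rm s}F(L)M_{\rm s}^T\succ0.$$
Thus $\mathcal M$ consists exactly of the inverses of the block lower triangular matrices $L$ with $F(L)\succ0$.

## 3. The optimal convergence factor and its applications

### 3.1. The characterization

We first determine which matrices can be dominated by $\widetilde M_{\rm s}^{-1}$. After a scaling by Cholesky factors, the existence statement below is a form of Arveson's distance formula [1], and its construction follows the idea of one-step matrix completion [11]. We give a direct proof.

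**Lemma 3.1.** *Let $X\succeq0$ be of order $n_{\rm s}$. There exists $M_{\rm s}\in\mathcal M$ with $\widetilde M_{\rm s}^{-1}\succ X$ if and only if*
$$Y_k:=A_k^{-1}-X_{[k]}\succ0\qquad(k=1,\dots,J).$$
*In this case one can take $M_{\rm s}=V^{-T}W^T$. Here $W$ and $V$ are block upper triangular, and their $k$th block columns are*
$$W_k=Y_k^{-1}C_k\quad\text{and}\quad V_k=A_k^{-1}W_k,$$
*padded with zeros.*

*Proof.* If $L$ is block lower triangular, its first $i_k$ rows are $(L_{[k]}\ \,0)$. Completing the square gives
$$F(L)_{[k]}=A_k^{-1}-\big(A_k^{-1}-L_{[k]}\big)A_k\big(A_k^{-1}-L_{[k]}^T\big).\tag{3.1}$$
Hence $F(L)_{[k]}\preceq A_k^{-1}$, which proves necessity.

Conversely, suppose that every $Y_k\succ0$. The diagonal blocks $C_k^TY_k^{-1}C_k$ of $W$ are SPD, so $L:=W^{-T}V^T$ is well defined and block lower triangular. The relation $L^TW=V$ gives $L_{[k]}^TW_k=A_k^{-1}W_k$. For $H:=F(L)-X$, it follows from (3.1) that
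$$H_{[k]}W_k=Y_kW_k=C_k.$$
The $(j,k)$ block of $W^THW$ therefore vanishes for $j<k$ and equals $C_k^TY_k^{-1}C_k$ for $j=k$. By symmetry, $W^THW$ is block diagonal and SPD. Thus $F(L)\succ X\succeq0$, and $M_{\rm s}=L^{-1}$ belongs to $\mathcal M$. ∎

**Lemma 3.2.** *For every real matrix $Z$ with $n_{\rm s}$ rows,*
$$\inf_{M_{\rm s}\in\mathcal M}\lambda_{\max}\big(Z^T\widetilde M_{\rm s}Z\big)=\max_{1\le k\le J}\lambda_{\max}\big(Z^TT_kA_{\rm s}T_kZ\big).$$

*Proof.* For $K>0$ and any SPD matrix $H$ of matching order,
$$Z^THZ\prec KI\iff K^{-1}ZZ^T\prec H^{-1},\tag{3.2}$$
since both sides say that $\|H^{1/2}Z\|_2^2<K$. Put $X=K^{-1}ZZ^T$. The infimum is less than $K$ if and only if $\widetilde M_{\rm s}^{-1}\succ X$ for some $M_{\rm s}\in\mathcal M$. Applying (3.2) to $A_k$ and the first $i_k$ rows of $Z$, we see that the maximum is less than $K$ if and only if $X_{[k]}\prec A_k^{-1}$ for all $k$. These two conditions are equivalent by Lemma 3.1. ∎

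Linear decompositions $\mathbf v=S(R\mathbf v)+P\mathbf v_{\rm c}$ are described by the nonempty affine set
$$\mathcal D:=\{R\in\mathbb R^{n_{\rm s}\times n}:\ \mathcal R(I-SR)\subseteq\mathcal R(P)\}.$$
For $R\in\mathcal D$, the vector $ST_kR\mathbf v$ is the part of $\mathbf v$ assigned to the first $k$ blocks. The stability of these partial sums determines the optimal factor.

**Theorem 3.3.** *Let $A$, $S$ and $P$ be as in Section 1. Then*
$$\inf_{M_{\rm s}\in\mathcal M}\|E_{\rm TL}\|_A=1-\frac1{K_\star},\qquad K_\star:=\min_{R\in\mathcal D}\ \max_{1\le k\le J}\|ST_kR\|_A^2.\tag{3.3}$$
*If $R$ attains the minimum and $K>K_\star$, then Lemma 3.1 with $X=K^{-1}RA^{-1}R^T$ gives a smoother with $\|E_{\rm TL}\|_A<1-1/K$.*

*Proof.* We claim that, for each $M_{\rm s}\in\mathcal M$,
$$K_{\rm TL}=\min_{R\in\mathcal D}\lambda_{\max}\big(A^{-1/2}R^T\widetilde M_{\rm s}RA^{-1/2}\big).\tag{3.4}$$
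Membership in $\mathcal D$ means that $(I-\Pi_A)SR=I-\Pi_A$. Hence $\mathbf v_{\rm s}=R\mathbf v$ is feasible in (2.1), which gives "$\le$".

For the reverse inequality, note that the inner minimizer in (2.1) is the minimum-norm solution of a linear system. It has the form $R_0\mathbf v$ for a linear map $R_0$ on $\mathcal R(I-\Pi_A)$. Then $R=R_0(I-\Pi_A)$ belongs to $\mathcal D$, and
$$\|R\mathbf v\|_{\widetilde M_{\rm s}}^2\le K_{\rm TL}\|(I-\Pi_A)\mathbf v\|_A^2\le K_{\rm TL}\|\mathbf v\|_A^2\qquad(\mathbf v\in\mathbb R^n).$$
This proves (3.4).

Take the infimum of (3.4) over $\mathcal M$, interchange the two infima, and apply Lemma 3.2 with $Z=RA^{-1/2}$. This yields (3.3). The minimum over $\mathcal D$ exists because the term with $k=J$ is coercive in $R$. The last assertion follows from (3.2) and (3.4). ∎

**Remark 3.4.** Computing $\sqrt{K_\star}$ is a semidefinite program, since it minimizes a maximum of spectral norms over an affine set.

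The resulting smoother has a familiar form. In Lemma 3.1, $W^T$ is the block lower triangular part of $V^TA_{\rm s}$. Thus $M_{\rm s}^{-1}=W^{-T}V^T$ performs block Gauss–Seidel on the system multiplied by $V^T$. It is a transforming smoother in the sense of Wittum [14]. For $X=0$ we have $V=I$ and recover ordinary block Gauss–Seidel.

Without overlap, no minimization remains.

**Corollary 3.5.** *Suppose that $d=0$. Let $\gamma_k$ be the C.B.S. constant, that is, the cosine of the smallest angle in the $A$-inner product, between*
$$\mathcal R(ST_k)\quad\text{and}\quad\mathcal R\big(S(I-T_k)\big)+\mathcal R(P).$$
*Then the infimum in (3.3) is attained, and*
$$\min_{M_{\rm s}\in\mathcal M}\|E_{\rm TL}\|_A=\max_{1\le k\le J}\gamma_k^2.$$

*Proof.* The set $\mathcal D$ has a single element $R$, and $RS=I$. The matrix $ST_kR$ projects onto the first displayed space along the second. Its squared $A$-norm is therefore $(1-\gamma_k^2)^{-1}$, which gives the value of the infimum.

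Let $K^{(j)}\downarrow K_\star$. Lemma 3.1 provides block lower triangular matrices $L_j$ with $F(L_j)\succ RA^{-1}R^T/K^{(j)}$. They are bounded, by (3.1) with $k=J$. Any limit point $L$ satisfies $F(L)\succeq RA^{-1}R^T/K_\star\succ0$. Hence $L^{-1}\in\mathcal M$, and (3.4) shows that it is optimal. ∎

For $J=1$, this recovers the factor $\gamma^2$ of the exact solve $M_{\rm s}=A_{\rm s}$; see [16]. In general, each cut defines a two-level method with exact solves on both of its sides, and the best sweep is exactly as fast as the slowest of these $J$ methods.

### 3.2. The first application

We now fix only $S$, the blocks and $n_{\rm c}$, with $d\ge0$, and optimize both components. Define
$$K_d:=\min_{\substack{\mathcal U\subseteq\mathbb R^{n_{\rm s}}\\ \dim\mathcal U=n_{\rm s}-d}}\ \max_{0\ne\mathbf v\in\mathcal U}\ \max_{1\le k\le J}\frac{\|T_k\mathbf v\|_{A_{\rm s}}^2}{\|\mathbf v\|_{A_{\rm s}}^2}.\tag{3.5}$$
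Thus $\sqrt{K_d}$ is the Gelfand $d$-width of the energy unit ball in the norm $\max_k\|T_k\cdot\|_{A_{\rm s}}$. Since $T_J=I$, we have $K_d\ge1$.

**Theorem 3.6.** *Let $P$ range over the $n\times n_{\rm c}$ matrices of full column rank with $\operatorname{rank}(S\ \,P)=n$. Then*
$$\inf_{P}\ \inf_{M_{\rm s}\in\mathcal M}\|E_{\rm TL}\|_A=1-\frac1{K_d}.$$
*If $\mathcal U$ is optimal in (3.5), the outer infimum is attained when $\mathcal R(P)$ is the $A$-orthogonal complement of $S\,\mathcal U$.*

*Proof.* By (2.3) and the Courant–Fischer theorem,
$$\min_PK_{\rm TL}=\min_Z\lambda_{\max}\big(Z^T\widetilde M_{\rm s}Z\big),$$
where $Z\in\mathbb R^{n_{\rm s}\times(n_{\rm s}-d)}$ satisfies $Z^TA_{\rm s}Z=I$. Taking the infimum over $\mathcal M$ and using Lemma 3.2 gives $K_d$.

Let $Z$ be an $A_{\rm s}$-orthonormal basis of an optimal $\mathcal U$. The space $\mathcal R(P)=\mathcal N(Z^TS^TA)$ has dimension $n_{\rm c}$ and satisfies the rank condition. For $R=ZZ^TS^TA$, the matrix $SR$ is the $A$-orthogonal projector onto $S\,\mathcal U$, so $R\in\mathcal D$. Since $RA^{-1}R^T=ZZ^T$,
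$$\|ST_kR\|_A^2=\lambda_{\max}\big(Z^TT_kA_{\rm s}T_kZ\big)\le K_d.$$
Theorem 3.3 completes the proof. ∎

### 3.3. The second application

For fixed $M_{\rm s}$, the optimal $P$ comes from an eigenvalue problem. For fixed $P$, the optimal factor comes from a semidefinite program. For $d=0$, the joint optimum is given by $K_0=\max_k\|T_k\|_{A_{\rm s}}^2$. One dimension of overlap changes this.

The proof below embeds a smallest enclosing cylinder problem in (3.5). Such geometric problems are known to be hard [9]; we give a direct reduction.

**Theorem 3.7.** *Given a rational SPD matrix $A$ and a rational number $\rho$, it is NP-hard to decide whether $\|E_{\rm TL}\|_A<\rho$ for some $M_{\rm s}\in\mathcal M$ and some $P$. This holds for point blocks, $S=I$ and $n_{\rm c}=d=1$.*

*Proof.* Consider a simple graph with $\ell\ge2$ vertices, $e$ edges, adjacency matrix $G$ and maximum cut size $g_*$. Given an integer $1\le g\le e$, deciding whether $g_*\ge g$ is NP-complete [6]. Put
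$$\eta=\frac1{2\ell^3},\qquad B=(I-\eta G)^{-1},\qquad \mu=\min\{\mathbf y^TB\mathbf y:\ |y_i|\ge1\text{ for all }i\}.$$
The matrix $B^{-1}$ has unit diagonal, and the spectrum of $B$ lies in $[2/3,2]$. From $B=I+\eta G+\eta^2G^2B$ and $\|G\|_2\le\ell$ we obtain
$$I+\eta G\preceq B\preceq I+\eta G+(\eta/\ell)I.$$

Write a feasible vector as $\mathbf y=\mathbf s+\mathbf h$, with $s_i=\pm1$ and $s_ih_i\ge0$. Since $\eta|(G\mathbf s)_i|\le1$, we have $\mathbf h^T(I+\eta G)\mathbf s\ge0$. The positive definite form of $I+\eta G$ is therefore minimized over the feasible set at a sign vector. The minimum of $\mathbf s^TG\mathbf s$ is $2e-4g_*$, so
$$0\le\mu-\ell-\eta(2e-4g_*)\le\eta.$$
Let $\mu_0=\ell+\eta(2e-4g)$. As $|2e-4g|\le\ell^2$, we have $1<\mu_0<\mu_0+4\eta\le2\ell$. Furthermore,
$$g_*\ge g\ \Rightarrow\ \mu\le\mu_0+\eta,\qquad g_*<g\ \Rightarrow\ \mu\ge\mu_0+4\eta.\tag{3.6}$$

Order $n=2\ell$ unknowns as $\mathbf v=(x_1,z_1,\dots,x_\ell,z_\ell)^T$, and define $A$ by
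$$\|\mathbf v\|_A^2=\mathbf x^TB\mathbf x+t\|\mathbf x-\mathbf z\|_2^2,\qquad t=16\ell^5.$$
Truncating $\mathbf v$ multiplies the first term by at most $3$. In the second term it removes some summands and, if the cut separates $x_i$ from $z_i$, creates the summand $tx_i^2$. Hence
$$t\|\mathbf x\|_\infty^2\le\max_k\|T_k\mathbf v\|_A^2\le t\|\mathbf x\|_\infty^2+3\|\mathbf v\|_A^2.$$

The functional $\mathbf v\mapsto x_i$ has squared norm $(B^{-1})_{ii}=1$ with respect to $\|\cdot\|_A$. Every hyperplane is the $A$-orthogonal complement of an $A$-unit vector. If $\mathbf y$ is the $\mathbf x$-part of that vector, the squared norm of the functional on the hyperplane is $1-y_i^2$. The possible $\mathbf y$ are those with $\mathbf y^TB\mathbf y\le1$, and the largest value of $\min_iy_i^2$ among them is $1/\mu$. Consequently,
$$t(1-1/\mu)\le K_1\le t(1-1/\mu)+3.$$

Set $K=t\big(1-1/(\mu_0+4\eta)\big)$. If $g_*<g$, then (3.6) gives $K_1\ge K$. If $g_*\ge g$, it gives
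$$K_1\le K-\frac{3\eta t}{4\ell^2}+3=K-3.$$
By Theorem 3.6, the answer for $\rho=1-1/K$ is affirmative exactly when $g_*\ge g$. Both $A$ and $\rho$ can be computed in polynomial time. ∎

A nearly optimal pair can nevertheless be found by convex optimization if a larger overlap is accepted. We use a relaxation of the kind employed for radii of point sets in [13].

**Theorem 3.8.** *Let $\sigma_d$ be the least $\sigma$ for which some symmetric $X$ satisfies*
$$0\preceq X\preceq A_{\rm s}^{-1},\qquad\operatorname{tr}(XA_{\rm s})\ge n_{\rm s}-d,\qquad X_{[k]}\preceq\sigma A_k^{-1}\quad(k=1,\dots,J).$$
*Then $\sigma_d\le K_d$, and*
$$K_{d'}\le\frac{d'+1}{d'+1-d}\,\sigma_d\qquad(d\le d'<n_{\rm s}).$$
*In particular, $K_d\le(d+1)\sigma_d$, and $K_{2d-1}\le2\sigma_d$ if $1\le d\le n_{\rm s}/2$.*

*Proof.* If $Z$ is an $A_{\rm s}$-orthonormal basis of an optimal space in (3.5), then $X=ZZ^T$ and $\sigma=K_d$ are feasible. Here we use the non-strict version of (3.2).

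Conversely, write an optimal $X$ as $\sum_ix_i\mathbf z_i\mathbf z_i^T$, with $A_{\rm s}$-orthonormal vectors $\mathbf z_i$ and $0\le x_1\le\dots\le x_{n_{\rm s}}\le1$. Since $\sum_i(1-x_i)\le d$, we have $x_{d'+1}\ge1-d/(d'+1)$. The matrix $Z=(\mathbf z_{d'+1},\dots,\mathbf z_{n_{\rm s}})$ satisfies $x_{d'+1}ZZ^T\preceq X$. Therefore $Z^TT_kA_{\rm s}T_kZ\preceq(\sigma_d/x_{d'+1})I$ for every $k$, and we may take $\mathcal U=\mathcal R(Z)$ in the definition of $K_{d'}$. ∎

The prolongation and smoother are recovered from this $Z$ as in the proof of Theorem 3.6 and in Lemma 3.1.

### 3.4. The third application

Let $A$ be the five-point Dirichlet Laplacian on $\Omega=\{1,\dots,m\}^2$, with diagonal entries $4$. Take $n=m^2$ and $S=I$, so that $d=n_{\rm c}$. We extend grid functions by zero to $\mathbb Z^2$. Then $\|v\|_A^2$ is the sum of the squared differences of $v$ over all grid edges. In lexicographic order, the lines $y=1,\dots,m$ are visited successively, each with increasing $x$. *Line blocks* consist of one such line each.

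**Theorem 3.9.** (i) *For lexicographic order, with point or line blocks,*
$$\inf_P\inf_{M_{\rm s}\in\mathcal M}\|E_{\rm TL}\|_A=1-(1+o(1))\sqrt{\frac{2\pi^3}{\ln2}\cdot\frac{n_{\rm c}}n}\qquad\text{as }n_{\rm c}\to\infty,\ \frac{n_{\rm c}}n\to0.$$

(ii) *For point blocks, every ordering of the unknowns, every $1\le n_{\rm c}<n$, every $P$ of rank $n_{\rm c}$, and every $M_{\rm s}\in\mathcal M$,*
$$\|E_{\rm TL}\|_A\ge1-384\sqrt{n_{\rm c}/n}.$$

For (i), we apply to each frequency along the lines a trace argument known from approximation in the sup-norm. See [4, Section 3], where it is attributed to Osipenko and Parfenov. We then distribute the coarse unknowns optimally among these frequencies.

*Proof.* By Theorem 3.6, it suffices to estimate $K_{n_{\rm c}}$. If $\Gamma\subseteq\Omega$ is the set of points retained by $T_k$, then
$$\|T_kv\|_A^2=\sum_{\text{edges }\{z,z'\}\subseteq\Gamma}\big(v(z)-v(z')\big)^2+\sum_{\substack{z\in\Gamma,\ z'\in\mathbb Z^2\setminus\Gamma\\ z'\text{ adjacent to }z}}v(z)^2.\tag{3.7}$$

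(i) *Step 1: reduction to line norms.* Let $\|v\|_A=1$ and $\tau(v):=\max_y\|v(\cdot,y)\|_2$. Cutting after a complete line in (3.7) gives $\max_k\|T_kv\|_A^2\ge\tau(v)^2$.

For a cut after an arbitrary point $(x_0,y)$, the edges from $\Gamma$ to $\Omega\setminus\Gamma$ contribute at most
$$\sum_{x\le x_0}v(x,y)^2+\sum_{x>x_0}v(x,y-1)^2+v(x_0,y)^2.$$
Since $\|v(\cdot,y)-v(\cdot,y-1)\|_2\le1$, the two sums together are at most $(\tau(v)+1)^2$. Telescoping $v(\cdot,y)^2$ and applying the Cauchy–Schwarz inequality gives $v(x_0,y)^2\le2\tau(v)$. The remaining terms in (3.7) total at most $1$. Hence $\|T_kv\|_A^2\le(\tau(v)+2)^2$. For both block structures, we conclude that
$$\kappa\le K_{n_{\rm c}}\le(\sqrt\kappa+2)^2,\qquad\kappa:=\min_{\dim\mathcal U=n-n_{\rm c}}\ \max_{\substack{v\in\mathcal U\\\|v\|_A=1}}\tau(v)^2.\tag{3.8}$$

Put $N=m+1$, $\xi_p=\pi p/N$, $a_p=4\sin^2(\xi_p/2)$ and $\phi_p(x)=\sqrt{2/N}\sin(\xi_px)$. The functions $\phi_p(x)\phi_q(y)$, $1\le p,q\le m$, form an orthonormal eigenbasis of $A$ with eigenvalues $a_p+a_q$.

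The function $t\cot t$ decreases from $1$ to $0$ on $(0,\pi/2)$, and its integral is $c:=\frac\pi2\ln2$. For every $\Lambda>0$, comparison with this integral gives
$$c\Lambda^2-\Lambda\le\sum_{1\le p<\pi\Lambda/2}p\cot(p/\Lambda)\le c\Lambda^2.\tag{3.9}$$

*Step 2: a lower bound for $\kappa$.* Let $Z$ be an $A$-orthonormal basis of an optimal space in (3.8), and let $X=ZZ^T$. Then $I-A^{1/2}XA^{1/2}$ is an orthogonal projector of rank $n_{\rm c}$. Its diagonal entries $t_{pq}$ in the eigenbasis lie in $[0,1]$. Set $r_p=\sum_qt_{pq}$, so that $\sum_pr_p=n_{\rm c}$.

If $f$ equals $\phi_p$ on one line and vanishes elsewhere, then
$$f^TXf=\max_{v\in\mathcal U,\ \|v\|_A=1}(f^Tv)^2\le\kappa.$$
Summing over the $m$ lines and evaluating the resulting trace in the eigenbasis yields
$$\sum_{q=1}^m\frac{1-t_{pq}}{a_p+a_q}\le N\kappa.$$
Let $s=\lceil r_p\rceil\le m$. The weights $(a_p+a_q)^{-1}$ decrease with $q$, and $a_q\le\xi_q^2$. Therefore
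$$\kappa\ge\frac1N\sum_{q=s+1}^m\frac1{\xi_p^2+\xi_q^2}\ge\frac1\pi\int_{\xi_{s+1}}^\pi\frac{\mathrm dt}{\xi_p^2+t^2}\ge\frac N{\pi^2p}\arctan\frac p{s+1}-1.$$
With $\Lambda=N/(\pi^2(\kappa+1))$, this reads $\arctan\frac p{s+1}\le p/\Lambda$. Every integer $1\le p<\pi\Lambda/2$ is at most $m$, and for such $p$ we get
$$r_p+2\ge s+1\ge p\cot(p/\Lambda).$$
By (3.9), $n_{\rm c}\ge c\Lambda^2-(1+\pi)\Lambda$. Thus $\Lambda\le\sqrt{n_{\rm c}/c}+O(1)$. Since $N/\sqrt{n_{\rm c}}\to\infty$, it follows that
$$\kappa\ge(1-o(1))\frac N{\pi^2}\sqrt{\frac c{n_{\rm c}}}.\tag{3.10}$$

*Step 3: a matching upper bound.* Now define $\Lambda>0$ by $c\Lambda^2+\frac{3\pi}2\Lambda=n_{\rm c}$. Write $v(x,y)=\sum_p\phi_p(x)v_p(y)$. Since $v_p(0)=v_p(N)=0$, we may regard $v_p$ as $N$-periodic and expand
$$v_p(y)=\frac1{\sqrt N}\sum_{-N/2<j\le N/2}\hat v_{pj}\,\mathrm e^{2\pi\mathrm ijy/N},\qquad\|v\|_A^2=\sum_{p,j}(a_p+a_{2j})|\hat v_{pj}|^2.$$
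Impose the conditions
$$\hat v_{pj}=0\quad\text{for}\quad1\le p<\frac{\pi\Lambda}2,\quad|j|\le s_p:=\Big\lceil\frac p2\cot\frac p\Lambda\Big\rceil.\tag{3.11}$$
As $v$ is real, each $p$ contributes at most $2s_p+1\le p\cot(p/\Lambda)+3$ real linear conditions. By (3.9), there are at most $n_{\rm c}$ in total. Hence (3.11) holds on some space $\mathcal U$ of dimension $n-n_{\rm c}$.

For $v\in\mathcal U$, the Cauchy–Schwarz inequality gives
$$v_p(y)^2\le\beta_p\sum_j(a_p+a_{2j})|\hat v_{pj}|^2,\qquad\beta_p:=\frac1N{\sum_j}'\frac1{a_p+a_{2j}},$$
where the prime omits the indices in (3.11). Summing over $p$ shows that $\kappa\le\max_p\beta_p$.

For $|\xi|\le\pi$ we have $4\sin^2(\xi/2)\ge\max\{4\xi^2/\pi^2,\ \xi^2-\xi^4/12\}$. It follows that
$$\frac1{a_p+a_{2j}}-\frac1{\xi_p^2+\xi_{2j}^2}\le\frac{\pi^2}{48}<\frac14.$$
For $p<\pi\Lambda/2$, comparison with an integral gives
$$\beta_p\le\frac14+\frac1\pi\int_{\xi_{2s_p}}^\infty\frac{\mathrm dt}{\xi_p^2+t^2}=\frac14+\frac N{\pi^2p}\arctan\frac p{2s_p}\le\frac14+\frac N{\pi^2\Lambda}.$$
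For $p\ge\pi\Lambda/2$, separating the term $j=0$ gives
$$\beta_p\le\frac14+\frac1{N\xi_p^2}+\frac1{2\xi_p}\le\frac14+\frac N{\pi^2\Lambda}\Big(1+\frac1\Lambda\Big).$$
Since $\Lambda\sim\sqrt{n_{\rm c}/c}$, these bounds match (3.10). In particular $\kappa\to\infty$, and (3.8) yields
$$K_{n_{\rm c}}\sim\frac N{\pi^2}\sqrt{\frac c{n_{\rm c}}}\sim\sqrt{\frac{\ln2}{2\pi^3}\cdot\frac n{n_{\rm c}}}.$$

(ii) We must show that $K_{n_{\rm c}}\ge m/(384\sqrt{n_{\rm c}})$. Let $b=\lceil\sqrt{2n_{\rm c}}\,\rceil\le2\sqrt{n_{\rm c}}$. If $m<6b$, the claim follows from $K_{n_{\rm c}}\ge1$. Otherwise, put $a=2\lfloor m/(6b)\rfloor\ge m/(6b)$ and choose $b^2$ disjoint $3a\times3a$ squares in $\Omega$.

Let $\Sigma_i$ be the central $a\times a$ part of the $i$th square, and set
$$\psi_i=\max\{0,\ 1-\operatorname{dist}_\infty(\cdot,\Sigma_i)/a\}.$$
The supports of these functions are disjoint and nonadjacent, so the functions are $A$-orthogonal. Moreover,
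$$\|\psi_i\|_A^2=\sum_{j=0}^{a-1}\frac{4(a+2j)}{a^2}<8.$$

Let $\mathcal U$ have codimension $n_{\rm c}$. The vectors $\boldsymbol\alpha\in\mathbb R^{b^2}$ with $\sum_i\alpha_i\psi_i\in\mathcal U$ form a space of dimension at least $b^2/2$. Its orthogonal projector has a diagonal entry of at least $1/2$. The space therefore contains a unit vector with $\alpha_i^2\ge1/2$ for some $i$. The corresponding $v\in\mathcal U$ equals $\alpha_i$ on $\Sigma_i$ and satisfies $\|v\|_A^2<8$.

Choose $k$ so that $\Gamma$ contains exactly half of $\Sigma_i$. We claim that at least $a/2$ edges of $\Sigma_i$ leave $\Gamma$. If one row of $\Sigma_i$ lies in $\Gamma$ and another misses $\Gamma$, then every column contains such an edge. Otherwise, one of the two halves lies entirely in rows that meet both halves, and there are at least $a/2$ such rows.

By (3.7), $\|T_kv\|_A^2\ge a/4$. Hence $K_{n_{\rm c}}\ge a/32\ge m/(384\sqrt{n_{\rm c}})$. ∎

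**Remark 3.10.** The asymptotically optimal coarse space from Step 3 contains the images under $A^{-1}$ of the real and imaginary parts of the modes in (3.11). Their frequencies $(p,q)=(p,2j)$ fill the region bounded by the quadratrix $|q|=p\cot(p/\Lambda)$. By contrast, the frequencies of the lowest eigenvectors of $A$ fill a region with an asymptotically circular boundary. The area under the quadratrix accounts for the factor $\ln2$.

### 3.5. Further discussions

#### 3.5.1. Comparison with Gauss–Seidel and SOR

We compare Theorem 3.9(i) with classical estimates for symmetric SOR; cf. [2]. Define
$$(Dv)(x,y)=2v(x,y)-v(x-1,y)-v(x,y-1).$$
Then $D+D^T=A$ and $D^TD\preceq2A$. Lexicographic SOR with weight $4/(2+\theta)$, $\theta>0$, has $M_{\rm s}=D+\theta I$. Thus
$$\frac\theta2I\preceq\widetilde M_{\rm s}=\frac{D^TD+\theta A+\theta^2I}{2\theta}\preceq\Big(\frac1\theta+\frac12\Big)A+\frac\theta2I.$$

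Let $\lambda=\lambda_{n_{\rm c}+1}(A)$. Counting lattice points in a quarter disc gives $\lambda\sim4\pi n_{\rm c}/n$ in the regime of Theorem 3.9(i). For Gauss–Seidel ($\theta=2$) with its optimal prolongation, (2.3) gives $\lambda^{-1}\le K_{\rm TL}\le1+\lambda^{-1}$.

For SOR, take $\theta=\sqrt{2\lambda}$ and let $P$ consist of the $n_{\rm c}$ lowest eigenvectors of $A$. Then (3.4) with $R=I-\Pi_A$ gives $K_{\rm TL}\le\frac12+\sqrt{2/\lambda}$. The three results compare as follows.

| Smoother | Prolongation | $1-\Vert E_{\rm TL}\Vert_A$, to leading order |
|---|---|---|
| Gauss–Seidel | optimal | $4\pi\,n_{\rm c}/n$ |
| SOR | lowest eigenvectors of $A$ | at least $\sqrt{2\pi\,n_{\rm c}/n}$ |
| optimized over $\mathcal M$ | jointly optimized | $\dfrac{\pi}{\sqrt{\ln2}}\sqrt{2\pi\,n_{\rm c}/n}$ |

Arbitrary triangular fill-in and a free choice of coarse space together improve on this SOR method by an asymptotic factor of at most $\pi/\sqrt{\ln2}<3.8$.

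#### 3.5.2. Multiple smoothing steps

The constant $K_\star$ also limits methods that use several different forward and backward sweeps.

**Theorem 3.11.** *Suppose that presmoothing consists of $\nu$ steps with matrices $M_1,\dots,M_\nu$, where $M_j\in\mathcal M$ or $M_j^T\in\mathcal M$ for each $j$. Let postsmoothing use $M_\nu^T,\dots,M_1^T$. Then*
$$\|E_{\rm TL}\|_A\ge1-\frac{4\nu^2}{K_\star}.$$

*Proof.* In this proof, inner products, norms and adjoints on $\mathbb R^{n_{\rm s}}$ refer to $A_{\rm s}$. For every $L$,
$$\|\mathbf v\|^2-\|(I-L^TA_{\rm s})\mathbf v\|^2=(A_{\rm s}\mathbf v)^TF(L)(A_{\rm s}\mathbf v).\tag{3.12}$$
The matrices $G_j=I-M_j^{-T}A_{\rm s}$ are strict contractions. Define $L$ by $I-L^TA_{\rm s}=G_1\cdots G_\nu$. Then $F(L)\succ0$, and the method is Algorithm 1 with $M_{\rm s}=L^{-1}$, which need not be triangular.

Fix $\mathbf v$. For a contraction $G$, define $\delta(G)\ge0$ by
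$$\delta(G)^2:=2\langle\mathbf v-G\mathbf v,\mathbf v\rangle=\|\mathbf v-G\mathbf v\|^2+\big(\|\mathbf v\|^2-\|G\mathbf v\|^2\big).$$
We have $\|\mathbf v-G\mathbf v\|\le\delta(G)=\delta(G^*)$. Together with the identity
$$I-GG'=(I-G)+(I-G')-(I-G)(I-G')$$
and the Cauchy–Schwarz inequality, this gives $\delta(GG')\le\delta(G)+\delta(G')$ for contractions $G$ and $G'$.

Choose $\widehat M_j\in\{M_j,M_j^T\}\cap\mathcal M$. Put $\bar L=\nu^{-1}\sum_j\widehat M_j^{-1}$ and $\bar G=I-\bar L^TA_{\rm s}$, which is a contraction. Since $\delta^2$ is affine and invariant under adjoints,
$$\|\mathbf v\|^2-\|G_1\cdots G_\nu\mathbf v\|^2\le\Big(\sum_j\delta(G_j)\Big)^2\le\nu\sum_j\delta(G_j)^2=\nu^2\delta(\bar G)^2.$$
On the other hand,
$$\|\mathbf v\|^2-\big\|\tfrac12(I+\bar G)\mathbf v\big\|^2=\tfrac12\delta(\bar G)^2-\tfrac14\|\mathbf v-\bar G\mathbf v\|^2\ge\tfrac14\delta(\bar G)^2.$$
By (3.12), $0\prec F(L)\preceq4\nu^2F(\bar L/2)$. In particular, $2\bar L^{-1}\in\mathcal M$. The eigenvalue in (2.2) is monotone and homogeneous in $\widetilde M_{\rm s}^{-1}$, and it is at most $1/K_\star$ for the smoother $2\bar L^{-1}$. This proves the estimate. ∎

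For the five-point Laplacian with point sweeps along any fixed ordering and its reverse, Theorems 3.9(ii) and 3.11 give
$$1-\|E_{\rm TL}\|_A\le1536\,\nu^2\sqrt{n_{\rm c}/n}.$$
A convergence factor bounded away from $1$ therefore requires at least a constant multiple of $(n/n_{\rm c})^{1/4}$ such sweeps.

#### 3.5.3. On the assumption (1.1)

Theorem 3.9 fails if (1.1) is dropped. Take lexicographic order and $n_{\rm c}=m$. Given $r$, define $u=Lr$ by marching: set $u(\cdot,1)=0$, and for $y=1,\dots,m-1$ solve the equations of $Au=r$ on line $y$ for $u(\cdot,y+1)$.

The matrix $L$ is strictly lower triangular, and $r-ALr$ is supported on the last line. If $P$ consists of the last $m$ columns of $A^{-1}$, then $(I-\Pi_A)(I-LA)=0$. The triangular smoothers $M_{\rm s}=(L+\varepsilon I)^{-1}$ therefore give $E_{\rm TL}\to0$ as $\varepsilon\to0$. The lower bounds in Theorem 3.9 thus depend on stability as well as on triangularity.

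## 4. Conclusions

Among block triangular smoothers satisfying (1.1), the optimal two-level convergence factor is determined by the largest partial sum of the best linear decomposition. Without overlap it is a maximum of squared C.B.S. constants. When the coarse space is also free, it is given by a Gelfand width. This width is NP-hard to compute in general, but admits a semidefinite relaxation and can be evaluated asymptotically for the lexicographically ordered model problem. For point blocks, no other ordering of that problem improves the order $\sqrt{n_{\rm c}/n}$. Whether another ordering improves the constant remains open.
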